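# Two-Way Propagation without Case Splitting: A Trichotomy for Acyclic String Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The certified string solver CertiStr keeps one regular language per variable and pushes these languages forward through an acyclic set of equations $x=yz$. It always stops on such inputs, but its completeness theorem needs the *tree property*. The obvious way to strengthen it without case splitting is to push the languages backward as well, until nothing changes.

In this paper, we determine what this achieves for every acyclic set of equations, when the regular constraints are arbitrary and the alphabet has at least two letters. Two-way propagation always terminates if and only if the equations are chain-free. If each chain changes words at one end only, the greatest fixed point is still regular and computable, and its emptiness problem over all such sets is TOWER-complete. For each remaining set of equations, termination is undecidable and emptiness of the greatest fixed point is $\Pi^1_1$-complete. We also show that the tree property is necessary for the completeness of forward-propagation.

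## 1 Introduction

Propagation of regular constraints is one of the simplest methods of string solving. Each variable carries an automaton that over-approximates its values, and the equations are used to narrow these automata. This simplicity allowed Kan, Lin, Rümmer and Schrader [11] to verify such a solver, CertiStr, in Isabelle/HOL. It terminates when the concatenation dependencies are acyclic. It is complete when, in addition, no variable occurs twice on right-hand sides. This second condition is the tree property.

Outside the tree property CertiStr may answer *unknown*. One reason is that information never flows from the left-hand side of an equation to its right-hand side. Backward steps repair this and need only one more automata operation, the quotient. However, a single pass is then no longer enough.

The best known guarantees for propagation in both directions concern chain-free constraints [1] and their extension to more string functions. They are proved for procedures that also split cases [4, 9]. These are sufficient conditions, accompanied by individual examples of failure. We are not aware of an exact condition, or of a result on the difficulty of computing the fixed point.

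**Contributions.** We study *two-way propagation*, which adds backward steps to CertiStr and still keeps one language per variable. We call a set of equations a *shape*, and the greatest fixed point of the propagation its *closure*. For acyclic shapes, arbitrary regular constraints and at least two letters, we prove the following.

- [COMPLETENESS] Forward-propagation is complete for a shape exactly under the tree property. Two-way propagation is complete exactly when the incidence graph is a forest.
- [TERMINATION] Two-way propagation always terminates on a shape exactly when the shape is chain-free.
- [ACCELERATION] On the larger class of *one-sided* shapes, the closure is regular and computable even when iteration never reaches it. With the shape part of the input, its emptiness problem is TOWER-complete.
- [UNDECIDABILITY] On every other fixed shape, termination is undecidable and emptiness of the closure is $\Pi^1_1$-complete. For $z=xy\wedge z=yx$, it is also undecidable whether the iteration ever reports *unsat*.

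Satisfiability of all these constraints is in PSPACE [6]. The relaxation computed by propagation can therefore be far harder than the problem it relaxes.

## 2 Motivating Example

Consider first
$$x=yz\ \wedge\ x'=yw\ \wedge\ x\in a\Sigma^*\ \wedge\ x'\in b\Sigma^*\ \wedge\ y\in\Sigma^+ .$$
Forward-propagation finds no conflict, and $y$ violates the tree property, so CertiStr answers *unknown*. Backward steps show that $y$ starts with both $a$ and $b$, which refutes the formula.

Now consider
$$x=yz\ \wedge\ x=yw\ \wedge\ y\in a^*\ \wedge\ z\in\{a\}\ \wedge\ w\in\{aa\}. \tag{1}$$
Propagation derives $|x|\ge2$, then $|y|\ge1$, then $|x|\ge3$, and so on forever. A word survives as a value of $y$ only if it can be extended through one equation and shortened through the other to another survivor. Both changes happen at the right end, so the word behaves like a stack. This will let us compute the limit, which here is empty.

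Finally, replace the equations of (1) by
$$x=yz\ \wedge\ x=wy. \tag{2}$$
A survivor is now extended at one end and shortened at the other, so it behaves like a queue. We will see that regular constraints can supply the finite control of a queue machine, whatever other acyclic equations surround it.

## 3 String Constraint Fragment

Fix a finite alphabet $\Sigma$ with at least two letters. A *shape* $G$ is a finite set of equations $x=yz$ between variables. As in [11], its *dependence graph* has the edges $x\to y$ and $x\to z$ for each equation. **All shapes in this paper have an acyclic dependence graph.** A *constraint* of shape $G$ adds a regular language $R_v$, given by an NFA, for each variable $v$ of $G$.

An equation $e\colon x=yz$ has three *occurrences* $(e,0),(e,1),(e,2)$, which belong to $x,y,z$ respectively. The *incidence graph* is the bipartite multigraph on variables and equations with one edge for each occurrence.

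A *step* goes *down* from $(e,0)$ to $(e,i)$, or *up* from $(e,i)$ to $(e,0)$, where $i\in\{1,2\}$. It is a *right* step if $i=1$, because $x$ and $y$ differ at their right end. It is a *left* step if $i=2$. The remaining occurrence of $e$ is the *side* of the step.

A *chain* is a cyclic sequence of steps $s_0,\dots,s_{n-1}$ such that $s_j$ ends and $s_{j+1}$ starts at two different occurrences of the same variable. Steps may repeat, and the reversal of a chain is a chain.

**Definition 3.1.** A shape is *chain-free* if it has no chain. It is *two-sided* if some chain contains both a left and a right step. Otherwise it is *one-sided*.

Thus the shape of (1) is one-sided but not chain-free, and (2) is two-sided.

Chain-freeness is the notion of [1], which is based on the *splitting graph*. Its vertices are the occurrences. For each step from $o$ to $o''$ and each occurrence $o'\ne o''$ of the variable at $o''$, it has an edge $o\to o'$, which we label by the step. Its closed walks are the chains. Hence a shape is one-sided exactly when, inside each strongly connected component, all edges are left steps or all are right steps. This can be tested in polynomial time.

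## 4 Two-Way Propagation of String Constraints

### 4.1 The Algorithm of Two-Way Propagation

Let $L=(L_v)$ be a family of languages. The words *supported* at the occurrences of $e\colon x=yz$ are
$$\mathrm{sup}_{(e,0)}(L)=L_yL_z,\qquad \mathrm{sup}_{(e,1)}(L)=L_xL_z^{-1},\qquad \mathrm{sup}_{(e,2)}(L)=L_y^{-1}L_x .$$
Here $KD^{-1}=\{u: ud\in K\text{ for some }d\in D\}$, and $D^{-1}K$ is symmetric. As in [11], two occurrences of one variable are treated independently. The algorithm computes
$$L^0_v=R_v,\qquad L^{t+1}_v=L^t_v\cap\bigcap_{o\text{ occurrence of }v}\mathrm{sup}_o(L^t).$$
Forward-propagation uses only the occurrences $(e,0)$.

The algorithm *refutes* the constraint if some $L^t_v$ is empty. It *terminates* if $L^{t+1}=L^t$ for some $t$. By monotonicity, neither property changes if the updates follow another fair order.

A family $L\subseteq R$ is *stable* if $L_v\subseteq\mathrm{sup}_o(L)$ for every occurrence $o$ of every variable $v$. The *closure* $C$ is the union of all stable families. It is stable, lies below every $L^t$, and contains every solution. The algorithm terminates exactly when $L^t=C$ for some $t$. The *closure emptiness problem* asks whether some $C_v$ is empty.

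Applying an injective morphism to all $R_v$ applies it to all $L^t_v$ and $C_v$. Our constructions may therefore use any finite alphabet.

### 4.2 Theorems for Two-Way Propagation

An algorithm is *complete for $G$* if it refutes every unsatisfiable constraint of shape $G$.

**Theorem 4.1 (Completeness).**
**assumes** $G$ is an acyclic shape.
**shows**
1. Forward-propagation is complete for $G$ iff $G$ has the tree property.
2. Two-way propagation is complete for $G$ iff the incidence graph of $G$ is a forest.

**Theorem 4.2 (Termination).**
**assumes** $G$ is an acyclic shape.
**shows** Two-way propagation terminates on all constraints of shape $G$ iff $G$ is chain-free.

When the iteration diverges, a solver may try to compute the closure by other means. The next two theorems say when this is possible.

**Theorem 4.3 (One-sided shapes).**
**assumes** The input is a constraint of any acyclic one-sided shape.
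**shows** The closure is regular, and automata for it can be computed. Closure emptiness is TOWER-complete under elementary reductions.

TOWER is the class of problems solvable in time bounded by a tower of exponentials of elementary height [17].

**Theorem 4.4 (Two-sided shapes).**
**fixes** an acyclic two-sided shape $G$.
**shows** For constraints of shape $G$:
1. It is undecidable whether two-way propagation terminates.
2. Closure emptiness is $\Pi^1_1$-complete, and some closure is not recursive.

**Theorem 4.5 (The verdict).**
**fixes** the shape $\{z=xy,\ z=yx\}$.
**shows** It is undecidable whether two-way propagation refutes a given constraint of this shape.

Section 5 proves the upper bounds. Section 6 develops a tool for the lower bounds, which are proved in Section 7.

## 5 Computing the Closure

### 5.1 Chain-Free Shapes

We first separate the information that a variable receives from its different occurrences. Let $B=(B_o)$ be a family of languages indexed by occurrences. For an occurrence $o$ of $v$, put
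$$A_o=R_v\cap\bigcap_{o'\ne o}B_{o'},\qquad \widehat B_v=R_v\cap\bigcap_{o'}B_{o'},$$
where $o'$ ranges over the occurrences of $v$. Define a monotone operator $H$ by
$$H(B)_{(e,0)}=A_{(e,1)}A_{(e,2)},\quad H(B)_{(e,1)}=A_{(e,0)}A_{(e,2)}^{-1},\quad H(B)_{(e,2)}=A_{(e,1)}^{-1}A_{(e,0)}.$$
Apart from the denominator of a quotient, $H(B)_o$ depends only on those $B_{o'}$ with $o\to o'$ in the splitting graph.

Let $B^0_o=\Sigma^*$ and $B^{t+1}=H(B^t)$. This sequence decreases. Let $B^\infty$ be the greatest fixed point of $H$.

**Lemma 5.1.** We have $L^t\subseteq\widehat{B^t}$ for all $t$. If $H(B)=B$, then $\widehat B$ is stable. Moreover, $C=\widehat{B^\infty}$.

*Proof.* The first claim follows by induction, since $\widehat B_v\subseteq A_o$ for each occurrence $o$ of $v$.

For the second, let $w\in\widehat B_v$ and let $(e,i)$ be an occurrence of $v$. Since $w\in H(B)_{(e,i)}\cap A_{(e,i)}$, there are words $w_0=w_1w_2$ with $w_i=w$ and $w_j\in A_{(e,j)}$ for all three $j$. The same words show that $w_j\in H(B)_{(e,j)}=B_{(e,j)}$. So all three lie in $\widehat B$.

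Finally, the family that assigns $C_v$ to each occurrence of $v$ lies below its image under $H$. It therefore lies below $B^\infty$. ∎

*Proof of Theorem 4.2, "if".* A regular language has only finitely many quotients, even by arbitrary languages. By induction along the acyclic splitting graph, each $B^t_o$ therefore ranges over a finite set of regular languages. So $B^{t+1}=B^t$ for some $t$. Lemma 5.1 then gives $C\subseteq L^t\subseteq\widehat{B^t}\subseteq C$. ∎

### 5.2 One-Sided Shapes

The next lemma is a variant of the classical fact that rewriting at one end preserves regularity [5, 2]. We need its bound to be independent of the denominators.

**Lemma 5.2.** Consider $n$ inclusions in unknown languages $X_1,\dots,X_n$, where the $i$-th is
$$X_i\subseteq Y_iP_i\quad\text{or}\quad X_i\subseteq Y_iD_i^{-1},\qquad\text{with }Y_i=K_i\cap\bigcap_{j\in J_i}X_j .$$
Let all $K_i$ and $P_i$ have DFAs with at most $s$ states, and let the $D_i$ be arbitrary. Then each component of the greatest solution has a DFA with at most $(s2^s)^n$ states.

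*Proof.* Let $X$ be the greatest solution. The *profile* of a word $u$ records the state reached on $u$ in the DFA of each $K_i$. For each inclusion of the first kind, it also records the set of states that the DFA of $P_i$ reaches on words $v$ with $u\in Y_iv$.

Let $u$ and $u'$ have the same profile. Put $X'_i=X_i\cup\{u'w:uw\in X_i\}$, and define $Y'_i$ accordingly. Then $uw\in Y_i$ implies $u'w\in Y'_i$. We check that $X'$ is a solution. Only the new words $u'w$ with $uw\in X_i$ need attention.

- If $uwd\in Y_i$ with $d\in D_i$, then $u'wd\in Y'_i$.
- If $w=w'p$ with $uw'\in Y_i$ and $p\in P_i$, then $u'w'\in Y'_i$.
- Otherwise $u\in Y_iv$ for some $v$ with $vw\in P_i$. Then $u'\in Y_iv'$ for some $v'$ that reaches the same state as $v$. So $v'w\in P_i$ and $u'w\in Y_iP_i$.

By maximality $X'=X$. By symmetry, $u$ and $u'$ have the same residual in each $X_i$. There are at most $(s2^s)^n$ profiles. ∎

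*Proof of Theorem 4.3, upper bound.* We bound DFAs for the languages $B^\infty_o$, treating each strongly connected component $S$ of the splitting graph after its successors.

If $S$ has no internal edge, its language is a product or a quotient of intersections of languages that are already bounded. The denominator does not affect the bound.

Otherwise, by symmetry, let all internal edges be right steps. In the inclusions $B_o\subseteq H(B)_o$ for $o\in S$, fix all denominators and all unknowns outside $S$ at their values in $B^\infty$. The restriction of $B^\infty$ to $S$ solves this system. It is the greatest solution, since a larger one would, by monotonicity, give a family $B\supsetneq B^\infty$ with $B\subseteq H(B)$.

No occurrence $(e,2)$ lies in $S$, because only left steps start there. For $(e,0)\in S$, the factor $A_{(e,2)}$ is reached by a left step, so it involves only components already treated. Hence Lemma 5.2 applies.

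Each component costs a bounded number of exponentials, including those for reversing automata in the symmetric case. By Lemma 5.1, all $C_v$ have DFAs of size at most a computable bound $b$, which is a tower of height linear in the input. Enumerate the families of DFAs with at most $b$ states, test each for stability, and return the largest stable one. ∎

## 6 Programming with Regular Constraints

In a lower bound for a fixed shape, we cannot add variables or equations. Regular constraints alone must enforce a computation along a chain and keep all other equations from interfering.

### 6.1 Typed Constraints

A *typed constraint* gives each variable $v$ its own finite set $Q_v$ of states, and each state $q$ a regular language $R_q\subseteq\Delta^+$. A *value* of $v$ is a pair $(q,w)$ with $q\in Q_v$ and $w\in R_q$.

Each equation has finitely many *rules*. A rule lists, for each occurrence $i$, a state $q_i$ of its variable and a regular language $K_i$. Three values $(q_i,w_i)$ *fit* the equation if $w_0=w_1w_2$ and some rule lists these states and has $w_i\in K_i$ for all $i$. Solutions, supports, rounds and closure are defined as before, using fitting triples.

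By splitting each state according to the Boolean combinations of the languages $K_i$, we may assume that rules do not restrict words. Each equation $e$ then has a set $T_e$ of state triples.

The difficulty is that $T_e$ is a ternary relation, while regular constraints are unary. We will encode a state by the colours of the two ends of a word. Given sets $I_q$ of colour pairs, a *triangle for* $(q_0,q_1,q_2)$ consists of three sides
$$(\alpha,\beta)\in I_{q_0},\qquad(\alpha,\gamma)\in I_{q_1},\qquad(\gamma,\beta)\in I_{q_2}.$$

**Lemma 6.1.** With polynomially many colours, there are nonempty, pairwise disjoint sets $I_q$ such that:
1. If $(q_0,q_1,q_2)\in T_e$, every pair in $I_{q_i}$ is side $i$ of a triangle for this triple.
2. If each $q_i$ is a state of the variable at $(e,i)$ and there is a triangle for $(q_0,q_1,q_2)$, then this triple lies in $T_e$.

*Proof.* We build an infinite graph whose arcs are labelled by states. Start with one isolated arc per state, and call its tail the *parent* of its head. For each arc, each triple in some $T_e$, and each position of the arc's label in that triple, add a new vertex and two new arcs that complete the arc to such a triangle. The ends of the old arc are the parents of the new vertex. Repeat this for the new arcs, forever.

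Two vertices are joined by at most one arc, and they are joined exactly when one is a parent of the other. Let $U_j(r)$ be the set of vertices reached from $r$ by at most $j$ passages to a parent.

In order of creation, give each vertex $r$ a number $\lambda(r)\in\{1,\dots,15\}$ that is not used on the at most 14 vertices of $U_3(r)\setminus\{r\}$. Then $\lambda$ is injective on each $U_3(r)$. Indeed, if $r$ has two parents, one is a parent of the other. So $U_3(r)\setminus\{r\}\subseteq U_3(p)$ for the youngest parent $p$, and induction applies.

The *colour* of $r$ records $\lambda(r)$ and the set $\lambda(U_2(r))$. For each parent, it also records the parent's number and the label and direction of the arc to it. There are polynomially many colours. Let $I_q$ consist of the colour pairs of the arcs labelled $q$. These sets are nonempty and satisfy (1).

Write $a\succ b$ if some vertex of colour $a$ has a parent of colour $b$. In that case the number of $a$ is not in the set recorded by $b$. It would be in that set if $b=a$, or $b\succ a$, or $b\succ c\succ a$ for some $c$. So $\succ$ has no cycle of length at most three. In particular, a colour pair determines which end is the parent, and the other end records the label. Thus the sets $I_q$ are disjoint.

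For (2), name the three colours so that $a\succ b$, $a\succ c$ and $b\succ c$. Choose an arc witnessing the side between $a$ and $b$. It joins a vertex $r$ of colour $a$ to its parent $p$ of colour $b$. By their colours, $r$ and $p$ each have a parent with the number of $c$, joined to them by arcs with the labels and directions of the other two sides. Both parents lie in $U_2(r)$, so they coincide.

The three arcs therefore form the triangle created with $r$. Their directions determine their positions, so $(q_0,q_1,q_2)\in T_{e'}$ for some $e'$. The states determine the three variables, so $e'=e$. ∎

**Lemma 6.2 (Elimination of states).** From a typed constraint one can compute, in elementary time, an ordinary constraint of the same shape and surjections $\delta$ from each $R_v$ onto the values of $v$ such that:
1. Words in the languages $R_v$ that satisfy an equation are mapped to values that fit it.
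2. If three values fit an equation, every preimage of one of them extends to three preimages that satisfy it.

Consequently $\delta$ maps solutions to solutions, and the ordinary rounds and closure are the preimages of the typed ones.

*Proof.* Find the sets of Lemma 6.1 by exhaustive search, with colours $0,\dots,N-1$. Take new letters $c_0,\dots,c_{N-1}$ and let $\kappa=c_0\cdots c_{N-1}$. For a nonempty word $w=a_1\cdots a_k$, put
$$[\alpha,w,\beta]=c_\alpha\cdots c_{N-1}\ a_1\,\kappa\,a_2\cdots\kappa\,a_k\ c_0\cdots c_{\beta-1}.$$
This word determines $\alpha$, $w$ and $\beta$. The product $[\alpha,u,\gamma][\gamma',u',\beta]$ has this form only if $\gamma=\gamma'$, and then it equals $[\alpha,uu',\beta]$.

Let $R_v$ consist of the words $[\alpha,w,\beta]$ with $q\in Q_v$, $(\alpha,\beta)\in I_q$ and $w\in R_q$. This language is regular. Let $\delta$ map such a word to $(q,w)$. The two claims follow from parts (2) and (1) of Lemma 6.1, respectively.

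They imply that, within the languages $R_v$, taking preimages commutes with each support operation. They also imply that images of stable families are stable. ∎

### 6.2 Programs

Let $h(v)$ be the length of a longest path from $v$ in the dependence graph, and let $\ell=\max_v2^{h(v)}$. A word is *long enough* for $v$ if its length is at least $2^{h(v)}$. We use the following fact.

$(*)$ A long enough word at any occurrence extends to long enough words $w_0=w_1w_2$ for the whole equation.

To see this, halve the word if it is on the left-hand side, and otherwise extend it by $\ell$ letters.

A *program* on $G$ consists of the following data.

- Each variable has finitely many states. Each state is *active* at some, possibly none, of the occurrences of its variable.
- A state has finitely many *moves* at each occurrence $(e,i)$ where it is active. A move lists regular languages $K_0,K_1,K_2$. For each $j\ne i$ it may also name a *successor* state at $(e,j)$, which must not be active there.
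- Each occurrence $o$ has a *default* state that is not active at $o$.

A value is a state with a long enough word. To *play* a move from $(q,w)$ is to choose long enough words $w_0=w_1w_2$ with $w_i=w$ and all $w_j\in K_j$. The *results* are the named successors with their words. A move is *free* if all $K_j$ are $\Delta^*$.

Let $W^0$ contain all values. Let $W^{t+1}$ contain the values that can play, at each of their active occurrences, a move with all results in $W^t$. The greatest fixed point $W$ of this operator is the set of *winning* values.

**Lemma 6.3.** From a program one can compute a typed constraint with the same values such that $L^t\subseteq W^t$ and $C\subseteq W$. If all values of default states are winning, then $L^t=W^t$ and $C=W$.

*Proof.* Turn each move into a rule, filling unnamed positions with defaults. For each state $q$ and each occurrence of its variable at which $q$ is not active, add a rule with $q$ there, defaults elsewhere, and no restriction on words.

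A state appears at one of its active occurrences only in its own moves. This gives both inclusions.

Suppose all default values are winning, so that they lie in every $W^t$. A value in $W^{t+1}$ is then supported in $W^t$. At active occurrences its moves provide the support, and elsewhere $(*)$ does. The same argument shows that $W$ is stable. ∎

Unless stated otherwise, the default of an occurrence is an extra state that is active nowhere. All its values are winning.

## 7 Lower Bounds

### 7.1 Incompleteness and Divergence

*Proof of Theorem 4.1.* The "if" direction of (1) is the completeness theorem of [11]. For that of (2), a shape whose incidence graph is a forest is chain-free, so propagation reaches $C$. If no $C_v$ is empty, choose one word in each component of the forest and extend it outward by stability. This gives a solution.

For the converses, use typed constraints in which each variable has states $0$ and $1$, with all long enough words.

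In (1), let $o$ and $o'$ be two right-hand occurrences of one variable. Allow all state triples except those with state $1$ at $o$ or state $0$ at $o'$.

In (2), take a simple cycle of the incidence graph. In each equation on it, require the two occurrences on the cycle to have equal states, except in one equation, where they must differ. Allow all triples in the other equations.

Neither typed constraint has a solution. By $(*)$, the respective algorithm removes no value. Lemma 6.2 transfers both facts to ordinary constraints. ∎

*Proof of Theorem 4.2, "only if".* Let $s_0,\dots,s_{n-1}$ be a chain. Since the dependence graph is acyclic, it contains an up step and a down step.

Take a program over one letter with one state for each step, active only at the start of that step. Its move follows the step and names the state of the next step. Up steps add exactly $\ell$ letters, and down steps remove exactly $n\ell$ letters.

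Each lap shortens the word, so no value of these states is winning. Sufficiently long words still survive any given number of moves. Thus $L^t=W^t\ne W=C$ for all $t$. ∎

### 7.2 Two-Sided Chains Simulate Queues

A *queue system* has finitely many states, a regular set of *admissible* words in $\{0,1\}^+$, and finitely many transitions $(q,S,P,q')$ with regular $S,P\subseteq\{0,1\}^+$. A configuration is a state with an admissible word. The transition leads from $(q,w)$ to $(q',w')$ if $ws=pw'$ for some $s\in S$ and $p\in P$. A configuration is *mortal* if no infinite run starts in it.

**Lemma 7.1.**
1. For queue systems with finite $S$ and $P$, it is undecidable whether a given configuration is mortal.
2. It is undecidable whether the runs from mortal configurations have a common length bound.
3. It is $\Pi^1_1$-hard to decide whether all configurations are mortal.

*Proof.* We simulate machines with $k\ge2$ counters. Their instructions are increment, test-and-decrement, halt, and *guess*, which adds an arbitrary number to a counter.

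The admissible words are those with exactly $k$ zeros. A state $(\iota,j)$ holds an instruction and an index modulo $k$. In this state, the word
$$1^a\,0\,1^{n_j}\,0\,1^{n_{j+1}}\cdots0\,1^{n_{j-2}}\,0\,1^b$$
represents the counter values $n_i$, where $n_{j-1}=a+b$.

Write $p/s$ for removing $p$ and appending $s$. A halting instruction has no transitions. Any other state has the loop $1/1$. If $\iota$ does not concern counter $j$, then $0/0$ increases $j$. If it does, the instruction is executed by $0/01$ (increment), $0/01^*$ (guess), $01/0$ (decrement) or $00/00$ (zero). These increase $j$ by one, or by two in the last case.

Every configuration represents a machine configuration, and finitely many transitions separate consecutive instructions. So (1) follows from the halting problem for deterministic counter machines [14].

For (2), let $M$ be such a machine, started on zero counters. Build a machine with an extra *budget* counter. From its first instruction $\iota_0$, it moves the contents of all other counters into the budget, always decrementing before incrementing. It then simulates $M$, paying one unit before each step. It halts if the budget runs out, and loops forever if $M$ halts.

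In its queue system, add *restart* transitions $0^i1a/0^ia$, for $0\le i\le k$ and $a\in\{0,1\}$, from every state to $(\iota_0,0)$. A restart deletes one letter $1$, and is possible whenever there are at least two.

If $M$ halts, every configuration with enough letters $1$ can restart and reach the loop. Only finitely many configurations are then mortal, and König's lemma bounds their runs.

Suppose $M$ does not halt. On a run from state $(\iota_0,0)$, the number of letters $1$ never exceeds its value after the latest restart, or at the start. So there are finitely many restarts, after which the budget runs out. These configurations are mortal, and repeated restarts give them arbitrarily long runs.

For (3), there is a primitive recursive predicate $T(c,\sigma)$ on numbers and finite sequences for which the following problem is $\Sigma^1_1$-complete [15]: given $c$, is there an infinite sequence all of whose prefixes satisfy $T(c,\cdot)$?

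Code sequences bijectively by numbers. Our machine repeatedly guesses a number, appends it to the sequence held in one counter, and halts unless all prefixes satisfy $T(c,\cdot)$. Apart from the guess, each pass is a LOOP program [13] that first clears its scratch counters. Give each of its loops a private counter that is only decremented inside that loop.

From any configuration, the current pass then ends, and all later passes are correct. So some configuration has an infinite run exactly when the infinite sequence exists. ∎

*Proof of Theorem 4.4.* Take a chain $s_0,\dots,s_{n-1}$ with left and right steps. It also has up and down steps, so some left step and some right step have opposite directions. After reversing and rotating the chain, we may assume that $s_0$ is a right step up and $s_m$ is a left step down. These steps will append and remove queue contents. The other steps will touch only padding.

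*The encoding.* Let $g=2n\ell$. Let $\overline w$ be $w$ with $\square^g$ inserted between consecutive letters. Before step $s_i$, the word $w$ is represented by
$$E_i(w)=\square^{l_i}\,\overline w\,\square^{r_i}.$$
Indices are modulo $n$. Put $l_{m+1}=n\ell$ and follow the chain around to $l_m$, adding $\ell$ at each left step up and subtracting $\ell$ at each left step down. Define the $r_i$ likewise from the right steps, starting at $r_1=n\ell$ and ending at $r_0$. All these numbers lie between $\ell$ and $g-\ell$.

*The program.* There are states $(i,\tau)$ for transitions $\tau$ and $1\le i\le m$, and states $(i,q)$ for queue states $q$ and all other $i$. A state with index $i$ is active only at the start of $s_i$. Its moves follow $s_i$ and name one successor, at the end of $s_i$. The definition of a chain ensures that the successor is not active there.

Each move requires the words before and after it to have the forms $E_i(\cdot)$ and $E_{i+1}(\cdot)$, with admissible arguments at queue states. For $\tau=(q,S,P,q')$, the moves are as follows.

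| State | Word at the side | Successor |
|---|---|---|
| $(0,q)$ | $\square^{g-r_0}\,\overline s\,\square^{r_1}$ with $s\in S$ | $(1,\tau)$ |
| $(m,\tau)$ | $\square^{l_m}\,\overline p\,\square^{g-l_{m+1}}$ with $p\in P$ | $(m+1,q')$ |
| $(i,\xi)$ with $i\ne0,m$ | $\square^\ell$ | $(i+1,\xi)$ |

All words have length at least $\ell$, so they are long enough. One lap performs exactly one transition of the queue system.

*Part (1).* By Lemma 6.3, propagation terminates exactly when $W^t=W$ for some $t$. This holds exactly when the runs from mortal configurations have bounded length. Lemma 7.1(2) applies.

*Part (2).* So far the default states keep the closure nonempty. We make them depend on the queue system as well.

Add a second copy of the program along the reversed chain, with all words mirrored. It appends at the reversal of $s_m$ and removes at the reversal of $s_0$. Let $v$ be the variable at the start of $s_0$. Give it two states $d^+$ and $d^-$, with new intermediate states along the following paths.

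- From $d^+$, free moves follow $s_0,\dots,s_m$. The last may name any state $(m+1,q)$.
- From $d^-$, free moves follow the reversals of $s_{n-1},\dots,s_0$. The last may name any corresponding state of the mirrored copy.

These two states are active at different occurrences of $v$. So at each occurrence of $v$, one of them can serve as the default. We give $v$ no other default.

Every move now has exactly one successor, which is active somewhere. A winning value of $v$ therefore yields an infinite queue run. If all configurations are mortal, then $C_v=\emptyset$.

Conversely, let $(q,w)$ have an infinite run. From any value of $d^+$, append $\square^g\,\overline w\,\square^{r_1}$. At the steps $s_1,\dots,s_{m-1}$, add $\square^\ell$ or remove $\ell$ letters. At least $(n+1)\ell$ letters $\square$ still directly precede $\overline w$. So $s_m$ can remove a long enough prefix and leave $E_{m+1}(w)$, which is winning in state $(m+1,q)$.

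From $d^-$, reach the appending step by $(*)$ and argue symmetrically. Thus all default values are winning, and no $C_v$ is empty. Lemma 7.1(3) gives $\Pi^1_1$-hardness.

For membership, the closure has no empty component exactly when some stable family has none. This is a $\Sigma^1_1$ condition. If all closures were recursive, it would suffice to quantify over recursive families. The condition would then be arithmetical, contradicting hardness. ∎

*Proof of Theorem 4.5.* Let $e$ be $z=xy$ and $f$ be $z=yx$. Every nonempty word is long enough for $x$ and $y$, so no padding is needed. Take a queue system with finite $S,P$ and a configuration $(q_0,w_0)$. We describe half of a program. The other half arises by exchanging $x$ with $y$ and $e$ with $f$.

- Each queue state $q$ is a state of $x$, active at $(e,1)$. For each $\tau=(q,S,P,q')$, it has a move that appends a word of $S$. This move names two successors: $\tau$ at $z$, and a state $\rho_y$ at $y$.
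- The state $\tau$ is active at $(f,0)$. Its move removes a prefix in $P$, requires the rest to be admissible, and names $q'$ at $x$.
- The state $\rho_x$ is active at $(e,1)$. In two such moves it appends $w_0$, removes all of the old word, and reaches $(q_0,w_0)$. It is the default at $(f,2)$.
- The default at $(e,1)$ is active at $(f,2)$. Its free move names a state of $z$ active at $(e,0)$, whose free move names $\rho_y$.

If $(q_0,w_0)$ has an infinite run, all default values are winning, so propagation never refutes the constraint.

Otherwise, König's lemma bounds the runs from $(q_0,w_0)$. For some $t$, no value of $\rho_x$ or $\rho_y$ then lies in $W^t$. Every other value of $x$ needs such a value within two moves. Hence $L^{t+2}_x=\emptyset$. Lemma 7.1(1) finishes the proof. ∎

### 7.3 One-Sided Chains Are Non-Elementary

A *linear expression* is built from regular languages by union, intersection, complement, and the products $\varphi K$ and $K\varphi$, where $K$ is a regular language given by an automaton. We first adapt Stockmeyer's nested counters [18] to these expressions.

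**Lemma 7.2.** Nonemptiness of linear expressions is TOWER-hard.

*Proof.* Let $t_0=1$ and $t_{k+1}=2^{t_k}$. Given $n$ in unary, we ask for a rectangle of tiles of width $t_n$. Regular languages constrain the first row, every row and the last row, and a relation constrains vertical neighbours. This problem is TOWER-hard, since the rows can be configurations of a Turing machine.

*Blocks.* Labels at levels $k<n$ are pairs of bits, and labels at level $n$ are tiles. A $0$-block is a word $\langle_0\,a\,\rangle_0$ with a label $a$. It has address $0$ and is both *minimal* and *maximal*.

A $(k+1)$-block is a word $\langle_{k+1}\,a\,B_0\cdots B_{m-1}\,\rangle_{k+1}$, where $m\ge1$ and the $B_i$ are $k$-blocks with labels $(b_i,b'_i)$. We require that $B_0$ is minimal, that $B_{m-1}$ is the only maximal one, and that
$$\textstyle\sum_i b'_i2^i\equiv1+\sum_i b_i2^i\pmod{2^m}.$$
Its address is $\sum_i b_i2^i$. It is minimal if all $b_i$ are $0$, and maximal if all are $1$. These conditions are regular, with automata of elementary size.

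A block is *good* if each of its $B_i$ is good and has address $i$. By induction, a good $(k+1)$-block has $t_k$ sub-blocks, and the possible addresses are $0,\dots,t_{k+1}-1$.

*Comparing addresses.* We define expressions $\mathrm{EQ}_k$ and $\mathrm{SUC}_k$. For good $k$-blocks $B,B'$ and any word $u$, the word $BuB'$ will lie in $\mathrm{EQ}_k$ exactly when the two addresses are equal. It will lie in $\mathrm{SUC}_k$ exactly when the second address is the first plus one, modulo $t_k$.

Put $\mathrm{EQ}_0=\mathrm{SUC}_0=\Delta^*$. Let $U_k$ be the set of words without $\rangle_{k+1}$, and $V_k$ the set of words without $\langle_{k+1}$. Consider the words that start with $\langle_k$ and end with $\rangle_k$, with labels $(b,b')$ after the first $\langle_k$ and $(c,c')$ after the last. Let $D_k$ contain those with $b\ne c$, and $D'_k$ those with $b'\ne c$. Put
$$\mathrm{EQ}_{k+1}=\neg\big(U_k(\mathrm{EQ}_k\cap D_k)V_k\big),\qquad \mathrm{SUC}_{k+1}=\neg\big(U_k(\mathrm{EQ}_k\cap D'_k)V_k\big).$$
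In $BuB'$, the possible middle factors run from a sub-block of $B$ to a sub-block of $B'$, and every such pair arises. So the expressions compare exactly the bits in equal positions.

*The tiling.* Take the sequences of $n$-blocks that start with a minimal block and end with a maximal one. For each $k\le n$, forbid every factor that consists of two consecutive $k$-blocks and lies outside $\mathrm{SUC}_k$. By induction on $k$, this forces all blocks to be good, and makes the addresses of the $n$-blocks count cyclically.

Rows end at maximal $n$-blocks, so the conditions on rows are regular. Finally, forbid every factor in $\mathrm{EQ}_n$ that is a sequence of $n$-blocks with exactly one maximal block before its final block, and whose first and final tiles violate the vertical relation. The resulting linear expression describes exactly the encodings of tilings. ∎

*Proof of Theorem 4.3, lower bound.* The *ladder* of height $h$ has the following equations for $1\le k\le h$:
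$$\begin{array}{lll} e_k\colon x_k=y_k\,y_{k-1}, & f_k\colon x_k=y_k\,z_k & (k\text{ odd}),\\ e_k\colon x_k=y_{k-1}\,y_k, & f_k\colon x_k=z_k\,y_k & (k\text{ even}).\end{array}$$
It is acyclic, since no $x_k$ occurs on a right-hand side.

*The ladder is one-sided.* No chain visits $z_k$, which has only one occurrence. Call the edge between $x_k$ and $y_{k-1}$ rung $k$. Suppose a chain uses a rung, and let $k$ be the highest one used. This rung is a bridge of the undirected dependence graph, so the chain crosses it in both directions.

After going up rung $k$, the chain must go down $f_k$ to $y_k$, then up $e_k$ to $x_k$, and so on forever. It never crosses back, a contradiction. So each chain stays between some $x_k$ and $y_k$, where all steps change the same end.

*Instructions.* The *content* of a word at $x_k$ is that word without its first and last letters. For odd $k$, an *instruction* $(K,P,q',q'')$ succeeds on content $u$ if $u\in K$ and $u=u'p$ for some $p\in P$ such that $u'$ wins both in state $q'$ of $x_k$ and in state $q''$ of $x_{k+1}$. Either state may be omitted, which we write as $-$. For even $k$, everything is mirrored.

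A state of $x_k$ with a finite choice of instructions is implemented as follows. It is active at $(f_k,0)$. The move for an instruction requires a word in $\Delta K\Delta$, removes a suffix in $P\Delta$, and names a helper state at $y_k$. The helper is active in $e_k$ if $q'$ is present, and in $e_{k+1}$ if $q''$ is present. Each of its moves appends one letter and names the respective state. Both results have content $u'$.

*Evaluating expressions.* Push complements to the leaves. This introduces the dual product
$$\varphi\odot K=\{u:\ u'\in\varphi\text{ whenever }u=u'p\text{ with }p\in K\}$$
and its mirror image. By induction, we build states $q_\varphi$, at the levels where they are needed, that win exactly on the contents in $\varphi$. At an odd level we use these instructions.

| Expression | Instructions |
|---|---|
| $K$ | $(K,\{\varepsilon\},-,-)$ |
| $\varphi\cup\psi$ | $(\Delta^*,\{\varepsilon\},-,q_\varphi)$ and $(\Delta^*,\{\varepsilon\},-,q_\psi)$ |
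| $\varphi\cap\psi$ | $(\Delta^*,\{\varepsilon\},q_\varphi,q_\psi)$ |
| $\varphi K$ | $(\Delta^*,K,-,q_\varphi)$ |

For $\varphi\odot K$, take a complete DFA for the reversal of $K$, and two program states $A_r,A'_r$ for each of its states $r$.

- The instruction of $A_r$ is $(\Delta^*,\{\varepsilon\},A'_r,q_\varphi)$, with $q_\varphi$ omitted unless $r$ is accepting.
- The instructions of $A'_r$ are $(\{\varepsilon\},\{\varepsilon\},-,-)$ and, for each letter $a$, $(\Delta^*,\{a\},A_{r\cdot a},-)$.

Started at the initial DFA state, these states remove the content letter by letter. They test $\varphi$ whenever the removed suffix lies in $K$. Correctness follows by induction on the length of the content.

Even levels are symmetric. An operator that acts on the wrong end for its level is passed unchanged to the next level. Each operator thus uses at most two levels.

*Emptiness.* Given $\varphi$, build the state for $\Delta^*\varphi$ at $x_2$. Give $y_1$ only three states.

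- The state *go* is active in $e_2$. It appends one letter and names the state for $\Delta^*\varphi$.
- The state $d^+$ reaches *go* by two free moves, up $e_1$ and down $f_1$.
- The state $d^-$ does the same, up $f_1$ and down $e_1$.

At each occurrence of $y_1$, one of $d^+$ and $d^-$ can be the default.

If $\varphi$ is empty, no value of $y_1$ wins, so $C_{y_1}=\emptyset$. If $u\in\varphi$, both defaults can turn any word $w$ into $wu$ in state *go*, which is winning. Then no component of the closure is empty. The reduction is elementary by Lemmas 6.2 and 6.3, and TOWER is closed under complement. ∎

## 8 Related Works

*Propagation in string solvers.* Golden and Pang [8] used regular languages as domains for string variables. Kan et al. [11] verified forward-propagation and proved the tree property sufficient for completeness. Chain-free constraints are due to Abdulla et al. [1]. Blahoudek et al. [4] prove that their refinement procedure terminates on them and give a diverging example outside the class. Hague et al. [9] prove completeness for an extension to more string functions and exhibit a constraint that their calculus cannot refute. The procedures of [4, 9] split cases, so our lower bounds do not automatically apply to them.

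*Arc consistency.* Two-way propagation is arc consistency [12] on infinite domains. Its completeness on forests is Freuder's argument [7].

*Language equations.* Regularity for one-sided rewriting goes back to Büchi [5], and Baader and Okhotin [2] study equations with one-sided concatenation. Our one-sided shapes also allow products of unknowns, quotients by unknowns, and different ends in different components. Jeż and Okhotin [10] show that greatest solutions of equations over sets of integers, with union, intersection and addition, represent exactly the $\Sigma^1_1$ sets. They are free to choose the system. In Theorem 4.4 the equations are any prescribed two-sided shape, and only the regular constraints vary.

*Finite models.* Lemma 6.1 is a small case of the finite controllability results of Rosati [16] and of Bárány, Gottlob and Otto [3]. The idea of identifying vertices with the same bounded ancestry comes from that work.

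## 9 Conclusion and Future Works

We classified the acyclic shapes by the behaviour of two-way propagation without case splitting. Chain-freeness is exactly the condition for guaranteed termination. One-sidedness is exactly the condition under which closure emptiness is decidable. For any other shape, no recursively enumerable system of acceleration rules can detect precisely the empty closures.

Two questions remain open. First, we have not shown that termination is decidable for a given constraint of one-sided shape, although its closure is computable. Second, Theorem 4.5 concerns one shape, and we do not know exactly which shapes make refutation in finitely many rounds undecidable.
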